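# Minimax robust estimation in semi-functional partial linear regression models with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust procedures for partial linear models replace moment conditions on the errors by symmetry. We determine the cost of this replacement when the error distribution may depend on the covariates. We consider $n$ arbitrary fixed curves in a bounded semi-metric space, a regression operator that is Hölder of order $\eta\le1$, conditionally symmetric errors with $\kappa\ge0$ moments, and a proportion of arbitrary outliers. Whenever it is small, the minimax error for the regression parameter equals, up to constants, an explicit function of the nearest neighbour distances. A weighted Huber estimator on matched pairs attains it. Suppose that the error distribution may vary freely with the curve, and that either $\kappa<2$ and there are no outliers, or the proportion of outliers is of order $n^{-1/2}$. Then root-$n$ estimation is possible exactly when a fixed proportion of the curves have a neighbour within distance $O(n^{-1/(2\eta)})$. This is so even for randomized linear covariates, which give the root-$n$ rate for every design when $\kappa\ge2$ and there are no outliers. For Brownian curves, randomized covariates, no outliers and $\kappa\le2$, the minimax rate given the curves is $n^{-\kappa/(2+\kappa)}$ times an explicit power of $\ln n$.

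*AMS subject classifications:* 62G35, 62C20, 62G08

*Keywords:* Double robustness; Functional data; Heavy tails; Minimax rates; Partial linear models; Robust estimation

## 1. Introduction

The semi-functional partial linear model of Aneiros-Pérez and Vieu [1] explains a scalar response through a vector $\mathbf Z\in\mathbb R^p$ and an element $X$ of a semi-metric space $(\mathcal H,d)$, usually a curve:
$$Y=\boldsymbol\beta^\top\mathbf Z+g(X)+\epsilon. \tag{1}$$
Although $g$ can only be estimated slowly, one hopes to estimate $\boldsymbol\beta$ quickly. For light-tailed errors the mechanism is well understood. The bias of a suitable estimator is the product of an error in $g$ and an error in $\mathrm E(\mathbf Z|X)$, a property known as double robustness. See Speckman [15], Robins et al. [14] and, for recent sharp bounds, Jin et al. [12] and Gu [8]. In the extreme case where $\mathbf Z$ is randomized, the root-$n$ rate requires no smoothness of $g$.

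Robust methods avoid moments and identify the regression function through the symmetry of the errors. In location models this costs nothing in the rate (Huber [11], Novikov et al. [13]). Boente and Vahnovan [3] brought this approach to model (1) and proved root-$n$ asymptotic normality for symmetric errors independent of the covariates. They noted that the entropy argument used for real covariates fails for functional ones, and they relied instead on a model for $\mathbf Z$ given $X$. When balls of radius $h$ have probability of order $h^q$ and the regression operators are Hölder of order $\eta$, their bandwidth conditions require $q<2\eta$. Their work raises a basic question: once symmetry has replaced moments, can information about $\mathbf Z$ still compensate for a complex functional covariate?

We answer this question for conditionally symmetric errors. Working conditionally on the curves, with $d$ bounded and $\eta\le1$, we prove matching finite-sample upper and lower bounds for every design, every number $\kappa\ge0$ of moments and every proportion $\rho\le1/2$ of outliers. When the error distribution may vary freely with the curve, the bounds have the following consequences.

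* If $\kappa<2$ and $\rho=0$, the designs that allow root-$n$ estimation are the same whether $\mathbf Z$ is randomized or depends arbitrarily on the curve. In dimension $q$ the condition is $q\le2\eta$.
* The same condition is necessary for every $\kappa$ if the estimator must withstand a proportion of outliers of order $n^{-1/2}$. In this sense, resistance to outliers and double robustness cannot be combined.
* For Brownian curves, randomized $\mathbf Z$, $\rho=0$ and $\kappa\le2$, the minimax rate is $n^{-\kappa/(2+\kappa)}(\ln n)^{-\eta(2-\kappa)/(4+2\kappa)}$. It is logarithmic when no moment is assumed.

The bounds also show what can take the place of moments, namely regularity of the error distribution as a function of the curve. The identically distributed errors of [3] have this regularity, so our lower bounds do not apply to that submodel. Finally, for a uniform random design on $[0,1]^q$ and $\kappa<2$, we show that $\eta\ge q/2$ is the exact root-$n$ condition for all $\eta>0$.

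Several ingredients are classical. Differences between neighbouring observations were used by Yatchew [19], and convex pairwise difference estimators were studied by Honoré and Powell [10] and Cattaneo et al. [5]. Armstrong and Kolesár [2] give a finite-sample theory for Lipschitz regression functions with Gaussian errors and fixed treatments. Trading bias against variance through the truncation level of a score is the idea of Catoni [4]. Lower bounds based on correlated random perturbations of two nuisance functions appear in [14]. Harada and Fujisawa [9] design outlier-resistant versions of doubly robust estimators. For mean-zero errors with $1<\kappa<2$ moments, the rate in location and linear models is $n^{-(\kappa-1)/\kappa}$ (Devroye et al. [7], Tajdini et al. [16]), but those lower bounds depend on asymmetry. Our main new device is Lemma A.2, which conceals a change in $\boldsymbol\beta$ while keeping every error distribution exactly symmetric.

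Section 2 describes the model and the estimators. Section 3 states the general results, and Section 4 evaluates the rates for designs of finite and infinite dimension. The Appendix contains the proofs.

## 2. The model and the robust estimators

Fix $x_1,\dots,x_n\in\mathcal H$ with $n\ge2$. We assume $d\le1$, replacing $d$ by $\min(d,1)$ if necessary. The uncontaminated data are independent vectors $(Y_i,\mathbf Z_i)$ with
$$Y_i=\boldsymbol\beta^\top\mathbf Z_i+g(x_i)+\epsilon_i,\qquad 1\le i\le n,$$
where $\boldsymbol\beta\in\mathbb R^p$. Independently for each $i$, with probability $\rho\in[0,1/2]$, the vector $(Y_i,\mathbf Z_i)$ is replaced by a draw from an arbitrary distribution $Q_i$. Both outlying responses and leverage points are therefore allowed.

Write $d_{ij}=d(x_i,x_j)$, let $d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and set $0^0=1$. The assumptions below concern the uncontaminated data and hold for all $i,j$.

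**H1** $|g(x)-g(x')|\le d(x,x')^\eta$ for all $x,x'$, where $0<\eta\le1$.

**H2** Given $\mathbf Z_i$, the error $\epsilon_i$ is symmetric around $0$, with $\Pr(|\epsilon_i|\le1|\mathbf Z_i)\ge1/2$ and $\mathrm E(|\epsilon_i|^\kappa|\mathbf Z_i)\le2$, where $\kappa\ge0$.

**H3** $\mathrm E\{(\mathbf v^\top\mathbf Z_i-t)^2\mathbf 1(\|\mathbf Z_i\|\le R)\}\ge\nu$ for all unit vectors $\mathbf v$ and all $t\in\mathbb R$, where $R\ge\sqrt p$ and $0<\nu\le1/2$.

**H4** $|\mathrm EF(\mathbf Z_i)-\mathrm EF(\mathbf Z_j)|\le2A\,d_{ij}^\alpha$ for every 1-Lipschitz $F$ with $|F|\le1$, where $A,\alpha\in[0,1]$.

**H5** The distributions $P_i$ of $(\mathbf Z_i,\epsilon_i)$ satisfy $d_{\rm TV}(P_i,P_j)\le d_{ij}^\zeta$, where $0\le\zeta\le\min(\alpha,2\eta)$.

Let $\mathcal P$ be the resulting class of models for the observed sample.

**Remark 2.1.** For $\kappa=0$ no moment of the errors is assumed, and **H3** requires no moment of $\mathbf Z_i$. Assumption **H4** is void for $A=1$, $\alpha=0$. For $A=0$ it says that the distribution of $\mathbf Z_i$ does not depend on the curve, which we call the randomized case. Assumption **H5** is void for $\zeta=0$.

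Let $\bar\kappa=\min(\kappa,2)$. For a target accuracy $\theta\in(0,1]$ and a distance $r\in[0,1]$, define the truncation level
$$\Lambda_\theta(r)=\begin{cases}1&\text{if }r^{\eta+\zeta}\le\theta,\\ (r^\eta/\theta)^{1/\kappa}&\text{otherwise,}\end{cases}$$
where the second value is $\infty$ if $\kappa=0$. Define the weight
$$\omega_\theta(r)=\begin{cases}\Lambda_\theta(r)^{\bar\kappa-2}&\text{if }\Lambda_\theta(r)<\infty,\ \ Ar^{\eta+\alpha}\le\theta\ \text{ and }\ \rho\,\Lambda_\theta(r)\le\theta,\\0&\text{otherwise.}\end{cases} \tag{2}$$
The weight lies in $[0,1]$. It is nonincreasing in $r$ and nondecreasing in $\theta$.

Let $\psi_L(t)=\max\{-L,\min(t,L)\}$ be Huber's score, let $\Psi_L(t)=\int_0^t\psi_L$, and let $w(\mathbf u)=\min(1,1/\|\mathbf u\|)$. The estimator is computed from the observed data in two steps.

**Step 1:** Pair the two closest curves, remove them, and repeat while at least two curves remain. For the $k$th pair $(i,j)$ put $r_k=d_{ij}/2$, $\mathbf U_k=\mathbf Z_i-\mathbf Z_j$ and $V_k=Y_i-Y_j$.

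**Step 2:** With $\omega_k=\omega_\theta(r_k)$ and $L_k=4\Lambda_\theta(r_k)$, let $\widehat{\boldsymbol\beta}_\theta$ minimize the convex function
$$M(\mathbf b)=\sum_{k:\,\omega_k>0}\omega_k\,w(\mathbf U_k)\,\Psi_{L_k}(V_k-\mathbf b^\top\mathbf U_k). \tag{3}$$

Truncation at level $L$ creates a bias of order $r^\eta L^{-\kappa}$ in a pair at distance $r$, even when $\mathbf Z$ is randomized. Distant pairs must therefore be truncated less. This raises their variance, and the weights $\omega_k$ compensate for it.

## 3. Minimax results

### 3.1. Matching bounds for every design

Let $D_i=\min_{j\ne i}d_{ij}$ and $T(h)=\#\{i:D_i\le h\}$, and define
$$I(\theta)=\sum_{i=1}^n\omega_\theta(D_i),\qquad \theta_n=\inf\{\theta\in(0,1]:\theta^2I(\theta)\ge1\}.$$
The function $I$ is nondecreasing and $I(1)=n$, so $n^{-1/2}\le\theta_n\le1$. Our main result shows that $I(\theta)$ is the effective sample size at accuracy $\theta$.

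**Theorem 3.1.** *Let $x_1,\dots,x_n$ be any design, and let $\mathcal P$ be the class defined by **H1** to **H5** with contamination proportion $\rho$.*

(a) *There are $C,\theta_*>0$, depending only on $p,R,\nu$, such that for $0<\theta\le\theta_*$,*
$$\sup_{\mathcal P}\Pr\big(\|\widehat{\boldsymbol\beta}_\theta-\boldsymbol\beta\|>C\theta\big)\le2p(p+1)\exp\{-\theta^2I(\theta)\}.$$

(b) *There is $c>0$, depending only on $\kappa$, such that for $0<\theta\le1$ and every estimator $\widetilde{\boldsymbol\beta}$,*
$$\sup_{\mathcal P}\Pr\big(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|\ge c\theta\big)\ge\tfrac14\exp\{-\theta^2I(\theta)\}.$$

The proof of (b) uses only smooth, symmetric, unimodal error densities with uniformly bounded Fisher information.

Define the minimax error $\mathcal E_n$ as the infimum of those $t$ for which some estimator satisfies $\sup_{\mathcal P}\Pr(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|>t)\le1/20$.

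**Corollary 3.1.** *We always have $\mathcal E_n\ge c\,\theta_n$. There are $C',c'>0$, depending only on $p,R,\nu$, such that $\mathcal E_n\le C'\theta_n$ whenever $\theta_n\le c'$.*

The number of moments need not be known.

**Theorem 3.2.** *Let $n\ge16$ and $\ell_n=(\ln\ln n)^{1/2}$, and suppose that all parameters of $\mathcal P$ except $\kappa$ are known. There are an estimator $\widehat{\boldsymbol\beta}$ and constants $C',c'>0$, the latter depending only on $p,R,\nu$, such that*
$$\sup_{\mathcal P}\Pr(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|>C'\ell_n\theta_n)\le1/20$$
*for every $\kappa\ge0$ for which $\ell_n\theta_n\le c'$.*

### 3.2. Root-$n$ estimation

Consider a sequence of designs, with all parameters fixed except $\rho=\rho_n$. For $s>0$, introduce the condition

**N**$(s)$ There is $K<\infty$ such that $T(Kn^{-1/(2s)})\ge n/K$ for all large $n$.

For a regular grid in $[0,1]^q$, this condition means $q\le2s$.

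**Corollary 3.2.**

(a) *Let $\kappa\ge2$ and $\rho_n=0$. If $A=0$, then $\mathcal E_n=O(n^{-1/2})$ for every sequence of designs. If $A>0$, then $\mathcal E_n=O(n^{-1/2})$ if and only if* **N**$(\eta+\alpha)$ *holds.*

(b) *Suppose that $\kappa<2$ and $\rho_n=O(n^{-1/2})$, or that $\kappa$ is arbitrary and $\rho_n\asymp n^{-1/2}$. Then, for every $A$, $\mathcal E_n=O(n^{-1/2})$ if and only if* **N**$(\eta+\zeta)$ *holds.*

**Remark 3.1.** For $\zeta=0$, the criterion in (b) does not involve the distribution of $\mathbf Z$ given the curve. The setting of [3] is more favourable. There the errors are i.i.d. and independent of the covariates, and $\mathbf Z_i=\boldsymbol\phi(x_i)+\mathbf u_i$, with i.i.d. $\mathbf u_i$ and $\boldsymbol\phi$ Hölder of order $\eta$. If $\mathbf u_i$ has a density with integrable gradient, our assumptions hold with $\kappa=0$ and $\alpha=\zeta=\eta$, after rescaling $Y$ and $d$. Root-$n$ consistency then follows under **N**$(2\eta)$, which corresponds to $q\le4\eta$.

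### 3.3. Random designs

In Theorem 3.1 the least favourable $g$ may depend on the design. The next result shows that the obstruction remains when $g$ is fixed before the covariates are sampled, and that it extends to higher smoothness. With $m_0=\lceil\eta\rceil-1$, the unit Hölder ball of order $\eta$ consists of the functions whose derivatives of order at most $m_0$ are bounded by 1, and whose derivatives of order $m_0$ are $(\eta-m_0)$-Hölder with constant 1.

**Theorem 3.3.** *Let $(Y_i,\mathbf Z_i,X_i)$ be i.i.d. uncontaminated observations from (1), with $X$ uniform on $[0,1]^q$ and $g$ in the unit Hölder ball of order $\eta>0$. Let the distributions of $(\mathbf Z,\epsilon)$ given $X=x$ range over those satisfying **H2**, with $0\le\kappa<2$, and **H3**. Then the minimax error is $O(n^{-1/2})$ if and only if $\eta\ge q/2$. The same holds if $\mathbf Z$ is known to be uniform on $\{-1,1\}^p$ and independent of $X$.*

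## 4. Explicit rates

In this section the design is a realization of i.i.d. elements $X_i$, so that $\mathcal E_n$ is a random variable. We write $\mathcal E_n\asymp_{\mathbb P}t_n$ when $\mathcal E_n/t_n$ and its reciprocal are bounded in probability. Put $t_n(s)=\max\{n^{-1/2},n^{-2s/(2s+q)}\}$.

### 4.1. Covariates of finite dimension

**Proposition 4.1.** *Assume that $\rho=0$ and that $\Pr\{d(X,x)\le h\}\asymp h^q$, uniformly in $h\in(0,1]$ and in $x$ in a set of probability one.*

(a) *If $\kappa\ge2$ and $A>0$, then $\mathcal E_n\asymp_{\mathbb P}t_n(\eta+\alpha)$.*

(b) *If $\kappa=0$, then $\mathcal E_n\asymp_{\mathbb P}t_n(\eta+\zeta)$ for every $A$.*

(c) *Let $A=\zeta=0$, $q>2\eta$ and $\kappa_0=2\eta/(\eta+q)$. Then*
$$\mathcal E_n\asymp_{\mathbb P}\begin{cases}n^{-2\eta/(2\eta+q)}&\text{if }0\le\kappa<\kappa_0,\\ n^{-\{\kappa+(2-\kappa)\eta/q\}/(2+\kappa)}&\text{if }\kappa_0<\kappa<2.\end{cases}$$

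Part (a) has the familiar exponent of [14]. By part (c), moments of order below $\kappa_0$ do not improve the rate. Above $\kappa_0$ the exponent increases continuously to $1/2$.

### 4.2. Covariates of infinite dimension

Let $b>0$, $h_n=(\ln n)^{-1/b}$ and $\delta_n=h_n^\eta$. We use the following condition.

**G** For some $c_1,c_2>0$ and all small $h$, $\Pr\{d(X_1,X_2)\le h\}\le\exp(-c_1h^{-b})$, and a set of probability at least $1/2$ can be covered by $\exp(c_2h^{-b})$ balls of radius $h$.

Let $X$ be a centred Gaussian element of a separable Banach space with $-\ln\Pr(\|X\|\le h)\asymp h^{-b}$, and let $d(x,x')=\min(\|x-x'\|,1)$. The first part of **G** holds because $X_1-X_2$ is distributed as $\sqrt2X$. The second part is the entropy bound in Theorem 2.1 of van der Vaart and van Zanten [18]. Brownian motion with the uniform norm has $b=2$.

**Proposition 4.2.** *Let $\zeta=0$ and $\rho_n\to0$, and put*
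$$t_n^*=Ah_n^{\eta+\alpha}+\delta_n^{\frac{2-\bar\kappa}{2+\bar\kappa}}\,n^{-\frac{\bar\kappa}{2+\bar\kappa}}+\delta_n^{\frac1{1+\kappa}}\rho_n^{\frac\kappa{1+\kappa}}+\rho_n .$$

(a) *Under **G**, $\mathcal E_n\asymp_{\mathbb P}t_n^*$.*

(b) *Let $\mathcal S\subset\mathcal H$ be compact, with Kolmogorov $h$-entropy of order $h^{-b}$ as $h\to0$. Consider the i.i.d. model in which $X$ has an arbitrary distribution on $\mathcal S$, and **H1** to **H5** and the contamination scheme hold conditionally on $X$. Its minimax error is of order $t_n^*$.*

For example, take randomized covariates and errors with finite variance. A small proportion $\rho\le\delta_n$ of outliers then costs $\delta_n^{1/3}\rho^{2/3}$, whereas it costs only $\rho$ in the symmetric location model.

**Remark 4.1.** We have not studied sharp constants, limit distributions, or adaptation to parameters other than $\kappa$. The lower bounds of Proposition 4.1 are conditional on the design. For the unconditional problem in finite dimension, Theorem 3.3 gives the root-$n$ threshold but not the exponent below it.

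## Appendix

**Lemma A.1.** *The pairs of Step 1 satisfy $\sum_k\omega_\theta(r_k)\ge I(\theta)/4$.*

**Proof.** Fix $h\ge0$. Let $m$ be the number of pairs with $r_k\le h$, and let $\mathcal V$ be the set of their $2m$ indices. By construction, two distinct indices outside $\mathcal V$ are at distance greater than $2h$. Hence an index $i\notin\mathcal V$ with $D_i\le h$ has its nearest neighbour in $\mathcal V$. By the triangle inequality, two such indices cannot have the same nearest neighbour. It follows that $T(h)\le4m$.

For $u\in(0,1)$, apply this with $h$ equal to the largest $D_i$ for which $\omega_\theta(D_i)>u$, if there is one. Since $\omega_\theta$ is nonincreasing,
$$\#\{i:\omega_\theta(D_i)>u\}\le4\,\#\{k:\omega_\theta(r_k)>u\}.$$
Integrating over $u$ gives the result. □

**Proof of Theorem 3.1(a).** Discard the pairs with zero weight and put $\Omega=\sum_k\omega_k$. By Lemma A.1 we may assume $\Omega>0$, since otherwise the bound is trivial. The map $\mathbf W(\mathbf u)=w(\mathbf u)\mathbf u$ is the projection onto the unit ball, so it is odd, 1-Lipschitz and bounded by 1. Write
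$$\mathbf S(\mathbf b)=-\nabla M(\mathbf b)=\sum_k\omega_k\mathbf W(\mathbf U_k)\psi_{L_k}(V_k-\mathbf b^\top\mathbf U_k),$$
and $\mathbf S(\boldsymbol\beta)=\sum_k\omega_k\boldsymbol\xi_k$. The vectors $\boldsymbol\xi_k$ are independent.

*The mean of the score.* Fix a pair $(i,j)$, drop the index $k$, and write $\Lambda=\Lambda_\theta(r)$. Let $\mathrm E_0$ denote expectation given that neither observation is contaminated. Put $e=\epsilon_i-\epsilon_j$ and $\Delta=g(x_i)-g(x_j)$, so that $|\Delta|\le\min(1,2r^\eta)$. Since $e$ is symmetric given $(\mathbf Z_i,\mathbf Z_j)$,
$$\mathrm E_0\boldsymbol\xi=\mathrm E_0\{\mathbf W(\mathbf U)\chi(e)\},\qquad \chi(e)=\tfrac12\{\psi_L(e+\Delta)-\psi_L(e-\Delta)\}.$$
The function $\chi$ is even, lies between $0$ and $\Delta$, and equals $\Delta$ when $|e|\le L-1$.

Suppose first that $r^{\eta+\zeta}\le\theta$. Exchanging the two observations changes the sign of $\mathbf W(\mathbf U)\chi(e)$, so its mean under $P_j\otimes P_j$ is zero. By **H5**,
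$$\|\mathrm E_0\boldsymbol\xi\|\le2|\Delta|(2r)^\zeta\le8\theta.$$

Suppose next that $r^{\eta+\zeta}>\theta$, so that $\kappa>0$ and $\Lambda^\kappa=r^\eta/\theta$. The mean of $\mathbf W(\mathbf U)$ would vanish if $\mathbf Z_i$ had the distribution of $\mathbf Z_j$. Hence **H4** gives $\|\mathrm E_0\mathbf W(\mathbf U)\|\le4Ar^\alpha$. As $(L-1)/2\ge\Lambda$, Markov's inequality gives $\Pr(|e|>L-1)\le4\Lambda^{-\kappa}$. Therefore, by (2),
$$\|\mathrm E_0\boldsymbol\xi\|\le2r^\eta(4Ar^\alpha+4\Lambda^{-\kappa})\le16\theta .$$

Contamination adds at most $2\rho L\le8\theta$. Thus $\|\mathrm E\boldsymbol\xi\|\le24\theta$ in both cases.

*The fluctuations of the score.* We have $\omega\Lambda=\Lambda^{\bar\kappa-1}\le\Lambda^\kappa\le1/\theta$, and so $\omega\|\boldsymbol\xi\|\le4/\theta$. Moreover, $\mathrm E\min(L,|\epsilon_i|)^2\le2L^{2-\bar\kappa}\le32/\omega$. Since
$$|\psi_L(e+\Delta)|\le\min(L,|\epsilon_i|)+\min(L,|\epsilon_j|)+1,$$
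we get $\mathrm E_0\|\boldsymbol\xi\|^2\le195/\omega$. Contamination adds at most $2\rho L^2\le32\theta\Lambda\le32/\omega$.

Each coordinate of $\mathbf S(\boldsymbol\beta)-\mathrm E\mathbf S(\boldsymbol\beta)$ thus has variance at most $227\,\Omega$ and summands bounded by $8/\theta$. By Bernstein's inequality, its absolute value exceeds $K\theta\Omega$ with probability at most $2\exp(-4\theta^2\Omega)$, for an absolute constant $K$. Consequently,
$$\|\mathbf S(\boldsymbol\beta)\|\le(24+K\sqrt p)\,\theta\Omega \tag{A.1}$$
outside an event of probability at most $2p\exp(-4\theta^2\Omega)$.

*The curvature.* Let $G_k$ be the event that both observations of pair $k$ are uncontaminated and satisfy $|\epsilon|\le1$ and $\|\mathbf Z\|\le R$. Put
$$\boldsymbol\Gamma=\sum_k\omega_k\mathbf 1_{G_k}w(\mathbf U_k)\mathbf U_k\mathbf U_k^\top .$$
By **H3**, $\Pr(\|\mathbf Z_j\|\le R)\ge\nu/R^2$, and on $G_k$ we have $w(\mathbf U_k)\ge1/(2R)$. Use **H2**, and then **H3** with $t=\mathbf v^\top\mathbf Z_j$. For every unit vector $\mathbf v$ this gives
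$$\mathrm E\,\mathbf v^\top\boldsymbol\Gamma\mathbf v\ge\Omega\,(1-\rho)^2\cdot\frac14\cdot\frac1{2R}\cdot\frac{\nu^2}{R^2}\ge2\gamma_0\Omega,\qquad\gamma_0=\frac{\nu^2}{64R^3}.$$
The entries of the $k$th summand of $\boldsymbol\Gamma$ are bounded by $2R\omega_k$, and $\sum_k\omega_k^2\le\Omega$. Hoeffding's inequality, applied to each entry with deviation $\gamma_0\Omega/p$, yields
$$\mathbf v^\top\boldsymbol\Gamma\mathbf v\ge\gamma_0\Omega\quad\text{for all unit }\mathbf v \tag{A.2}$$
outside an event of probability at most $2p^2\exp\{-\gamma_0^2\Omega/(8p^2R^2)\}$. For $\theta_*$ small enough, this is at most $2p^2\exp(-4\theta^2\Omega)$.

*Conclusion.* If $\|\mathbf b-\boldsymbol\beta\|\le1/(2R)$, then on $G_k$ we have $|V_k-\mathbf b^\top\mathbf U_k|\le4\le L_k$. Because the scores $\psi_L$ are nondecreasing,
$$(\mathbf b-\boldsymbol\beta)^\top\{\mathbf S(\boldsymbol\beta)-\mathbf S(\mathbf b)\}\ge(\mathbf b-\boldsymbol\beta)^\top\boldsymbol\Gamma(\mathbf b-\boldsymbol\beta).$$
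Take $C>(24+K\sqrt p)/\gamma_0$ and $\theta_*\le1/(2RC)$. Under (A.1) and (A.2), $(\mathbf b-\boldsymbol\beta)^\top\nabla M(\mathbf b)>0$ on the sphere $\|\mathbf b-\boldsymbol\beta\|=C\theta$. By convexity, every minimizer of $M$ lies inside that sphere. The result follows from $4\Omega\ge I(\theta)$. □

For the lower bounds, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $H^2$ is jointly convex and subadditive over products, that $d_{\rm TV}\le H$, and that $\int\min(dP,dQ)\ge\frac12(1-H^2/2)^2$; see Tsybakov [17, Chapter 2].

Let $\epsilon_0$ be a centred logistic variable with density $f$. Choose its scale $\varsigma=\varsigma(\kappa)$ so small that
$$\Pr(|\epsilon_0|\le1/2)\ge3/4,\qquad \mathrm E(|\epsilon_0|+1/2)^\kappa\le1.$$
For $L\ge1$ put $f_L(y)=f(y/L)/L$, so that $|f_L'|\le f_L/(\varsigma L)$. Below, $C_\kappa$ denotes constants depending only on $\kappa$.

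The next lemma rests on a simple observation. Cutting an interval slightly off its centre moves the midpoints of both pieces in the same direction, while their union stays fixed. The pieces have unequal masses, and this imbalance can be moved into the tails.

**Lemma A.2.** *Let $0<\delta\le1/4$, $0<t\le\delta/2$ and $a=t/\delta$. For $\tau=\pm1$, let $\varphi_\tau$ be the convolution of $f$ with the uniform distribution on $[-(\delta-\tau t),\delta-\tau t]$.*

(a) *The densities $\varphi_\tau$ satisfy **H2**, and $d_{\rm TV}(\varphi_\tau,f)\le C_\kappa\delta^2$. The density*
$$\frac12\sum_{\lambda=\pm1}(1-s\lambda a)\,\varphi_{s\lambda}(y-st-\lambda\delta) \tag{A.3}$$
*is the same for $s=1$ and $s=-1$.*

(b) *Let $2a\le\pi\le1/8$, $L\ge1$ and $\pi L^\kappa\le1/2$. Then*
$$\widetilde\varphi_\tau=(1-\pi)(1-\tau a)\varphi_\tau+\{\pi+(1-\pi)\tau a\}f_L$$
*is a density satisfying **H2**, with $|\widetilde\varphi_\tau'|\le\widetilde\varphi_\tau/\varsigma$ and $d_{\rm TV}(\widetilde\varphi_\tau,f)\le2\pi+C_\kappa\delta^2$. The mixtures $m_s(y)=\frac12\sum_\lambda\widetilde\varphi_{s\lambda}(y-st-\lambda\delta)$ satisfy*
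$$d_{\rm TV}(m_1,m_{-1})\le C_\kappa\frac tL,\qquad H^2(m_1,m_{-1})\le C_\kappa\frac{t^2}{\pi L^2}. \tag{A.4}$$

**Proof.** (a) The uniform component is symmetric and bounded by $3\delta/2<1/2$. This gives **H2**, and a second order Taylor expansion in $L^1$ gives the bound on $d_{\rm TV}$. In (A.3), the shifted uniform components have supports $[2st,2\delta]$ for $\lambda=1$ and $[-2\delta,2st]$ for $\lambda=-1$. Their weights are proportional to their lengths. Hence (A.3) is the convolution of $f$ with the uniform distribution on $[-2\delta,2\delta]$.

(b) The two weights in $\widetilde\varphi_\tau$ sum to one, and the second lies in $[\pi/2,3\pi/2]$. The mass of $[-1,1]$ is therefore at least $(13/16)(3/4)>1/2$, and the moment of order $\kappa$ is at most $1+3\pi L^\kappa/2\le2$. The bound on $d_{\rm TV}(\widetilde\varphi_\tau,f)$ follows from (a). The derivative bound is preserved by convolution and mixing.

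By (a), only the terms containing $f_L$ contribute to $m_1-m_{-1}$. Thus
$$\begin{aligned}(m_1-m_{-1})(y)={}&\frac\pi2\sum_{\lambda=\pm1}\{f_L(y-t-\lambda\delta)-f_L(y+t-\lambda\delta)\}\\&+\frac{(1-\pi)a}2\sum_{s=\pm1}\{f_L(y-st-\delta)-f_L(y-st+\delta)\}.\end{aligned}$$
For $|u|,|v|\le1$, the bound on $f_L'/f_L$ gives $f_L(y-u)\ge f_L(y)/C_\kappa$ and $|f_L(y-u)-f_L(y-v)|\le C_\kappa|u-v|f_L(y)/L$. Since $a\delta=t$, we obtain
$$|m_1-m_{-1}|\le C_\kappa\,tf_L/L,\qquad m_s\ge\pi f_L/C_\kappa .$$
These two inequalities imply (A.4). □

**Proof of Theorem 3.1(b).** Let $c_0\le1/8$ and $c\le c_0^2/2$ be positive constants, to be chosen in this order. Put $t=c\theta$ and $\Lambda_i=\Lambda_\theta(D_i)$. Call $i$ *distant* if $D_i^{\eta+\zeta}>\theta$. For distant $i$ set
$$\delta_i=c_0D_i^\eta,\qquad a_i=t/\delta_i,\qquad\pi_i=c_0\theta/D_i^\eta .$$
Then $2a_i\le\pi_i\le c_0D_i^\zeta$, and $\pi_i=c_0\Lambda_i^{-\kappa}$ if $\kappa>0$.

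For $\sigma=\pm1$ and $\boldsymbol\lambda\in\{-1,1\}^n$ we define a model with $\boldsymbol\beta=(\sigma t,0,\dots,0)^\top$. The coordinates of $\mathbf Z_i$ are independent signs, uniform unless stated otherwise. Let $z$ denote the value of the first coordinate. There are three types of index.

* *Type I:* $AD_i^{\eta+\alpha}>\theta$. Such an index is distant, and $a_i\le c_0AD_i^\alpha$. Take $g(x_i)=\lambda_i\delta_i$ and $\Pr(Z_{i1}=z)=(1-\sigma z\lambda_ia_i)/2$. The error density is $\varphi_{\sigma z\lambda_i}$, with $\delta=\delta_i$.
* *Type II:* $i$ is distant and not of type I, and either $\kappa\le2$ or $\rho\Lambda_i>\theta$. Take $g(x_i)=\lambda_i\delta_i$. The error density is $\widetilde\varphi_{\sigma z\lambda_i}$, with $(\delta,\pi,L)=(\delta_i,\pi_i,\Lambda_i)$. If $\kappa=0$, use instead a large finite $L$.
* *Type III:* all other indices. Take $g(x_i)=0$ and error density $f$.

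*The models satisfy the assumptions.* For $i\ne j$ we have $D_i,D_j\le d_{ij}$, so $|g(x_i)-g(x_j)|\le2c_0d_{ij}^\eta$. The formula $g(x)=\min_i\{g(x_i)+d(x,x_i)^\eta\}$ therefore defines an extension satisfying **H1**. Lemma A.2 gives **H2**. Each coordinate of $\mathbf Z_i$ has variance at least $3/4$, which gives **H3**. The distribution of $\mathbf Z_i$ is within total variation $AD_i^\alpha/2$ of the uniform one, which gives **H4**. Finally, since $\zeta\le2\eta$, $P_i$ is within total variation $(2c_0+C_\kappa c_0^2)D_i^\zeta$ of the product of the uniform distribution and $f$. Choosing $c_0$ so that this is at most $D_i^\zeta/2$ gives **H5**.

*The mixtures are close.* Let the $\lambda_i$ be independent uniform signs. Observation $i$ depends only on $\lambda_i$, so the uncontaminated observations remain independent after mixing. Denote their distributions by $M_i^\sigma$, and apply Lemma A.2 with $s=\sigma z$.

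For type I, $M_i^1=M_i^{-1}$ by (A.3). For type II, the distances between $M_i^1$ and $M_i^{-1}$ obey (A.4). For type III, we compare two translates of $f$, so $d_{\rm TV}\le C_\kappa t$ and $H^2\le C_\kappa t^2$.

We now choose the contamination by the standard device of Chen et al. [6]. Suppose that $i$ is of type II or III, with $\Lambda_i<\infty$ and $\rho\Lambda_i>\theta$. In type III this forces $\Lambda_i=1$. In both types, for small $c$,
$$d_{\rm TV}(M_i^1,M_i^{-1})\le C_\kappa t/\Lambda_i\le\rho.$$
Let $\rho Q_i^\sigma$ be $(1-\rho)(M_i^{-\sigma}-M_i^\sigma)_+$ plus a common measure that brings its mass to $\rho$. Then $(1-\rho)M_i^\sigma+\rho Q_i^\sigma$ does not depend on $\sigma$. For all other indices take $Q_i^1=Q_i^{-1}$, which does not increase $H^2$.

Let $H_i^2$ be the squared distance between the two distributions of the observed $i$th vector. It can be nonzero only in the following cases.

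* Type III with $\rho\Lambda_i\le\theta$. Here $\omega_\theta(D_i)=1$ and $H_i^2\le C_\kappa c^2\theta^2$.
* Type II with $0<\kappa\le2$ and $\rho\Lambda_i\le\theta$. Here $\omega_\theta(D_i)=\Lambda_i^{\kappa-2}$ and $H_i^2\le C_\kappa c_0^{-1}c^2\theta^2\Lambda_i^{\kappa-2}$.
* Type II with $\kappa=0$. Here $H_i^2\to0$ as $L\to\infty$.

For small $c$ we thus have $H_i^2\le\theta^2\omega_\theta(D_i)/2$, up to an arbitrarily small term when $\kappa=0$. Since $1-x/2\ge e^{-x}$ on $[0,1]$, the two product mixtures $\mathbb P^1$ and $\mathbb P^{-1}$ satisfy
$$\int\min(d\mathbb P^1,d\mathbb P^{-1})\ge\frac12\prod_i(1-H_i^2/2)^2\ge\frac12\exp\{-\theta^2I(\theta)\},$$
in the limit $L\to\infty$ if $\kappa=0$. The two values of $\boldsymbol\beta$ are $2t$ apart. The left side is therefore a lower bound for the sum of the two probabilities of an error of at least $t$, which proves the claim. □

**Proof of Corollary 3.1.** For $\theta<\theta_n$, Theorem 3.1(b) gives a probability of at least $e^{-1}/4>1/20$. Hence $\mathcal E_n\ge c\theta_n$. By monotonicity of $I$,
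$$\theta^2I(\theta)\ge u\quad\text{whenever }u\ge1\text{ and }2\sqrt u\,\theta_n\le\theta\le1. \tag{A.5}$$
Apply Theorem 3.1(a) with $u=\ln\{40p(p+1)\}$ and $\theta=2\sqrt u\,\theta_n$. □

**Proof of Theorem 3.2.** We use Lepski's method. By Jensen's inequality, the classes $\mathcal P$ decrease with $\kappa$. By (2), $I(\theta)$ is nondecreasing and right-continuous in $\kappa$. Let $u=\ln\{40p(p+1)\log_2n\}$, and consider the at most $\log_2n$ values $\vartheta_j=2^{-j}\theta_*\ge n^{-1/2}$, $j\ge0$.

Let $\kappa_j$ be the smallest $\kappa$ for which $\vartheta_j^2I(\vartheta_j)\ge u$, when there is one. The indices for which it exists form an initial segment. Let $B_j$ be the closed ball of radius $C\vartheta_j$ around the estimator tuned with $(\vartheta_j,\kappa_j)$. Take $\widehat{\boldsymbol\beta}$ in $B_0\cap\dots\cap B_j$, for the largest $j$ such that this set is defined and nonempty. If there is no such $j$, put $\widehat{\boldsymbol\beta}=0$.

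For the true $\kappa$ and small $c'$, there is $j^*$ with $2\sqrt u\,\theta_n\le\vartheta_{j^*}\le4\sqrt u\,\theta_n$. By (A.5), $\kappa_j\le\kappa$ for all $j\le j^*$. By Theorem 3.1(a) and a union bound, $\boldsymbol\beta\in B_0\cap\dots\cap B_{j^*}$ with probability at least $19/20$. On that event $\widehat{\boldsymbol\beta}\in B_{j^*}$, and so $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le8C\sqrt u\,\theta_n$. □

**Proof of Corollary 3.2.** By Corollary 3.1, $\mathcal E_n=O(n^{-1/2})$ if and only if, for some $K$ and all large $n$,
$$I(\theta)\ge n/K^2\quad\text{at }\theta=Kn^{-1/2}. \tag{A.6}$$
In case (a), $\omega_\theta(r)=\mathbf 1(Ar^{\eta+\alpha}\le\theta)$, and the claim follows.

In case (b), $I(\theta)\ge T(\theta^{1/(\eta+\zeta)})$ whenever $\theta\ge\rho_n$. This proves sufficiency. Conversely, under (A.6) at least $n/(2K^2)$ indices have weight at least $1/(2K^2)$. For these indices $\Lambda=\Lambda_\theta(D_i)$ is bounded by a constant $K'$. Indeed, $\Lambda^{2-\kappa}\le2K^2$ if $\kappa<2$, while $\Lambda\le\theta/\rho_n$ if $\rho_n\asymp n^{-1/2}$. The definition of $\Lambda_\theta$ then gives $D_i^{\eta+\zeta}\le K'^\kappa\theta$, which implies **N**$(\eta+\zeta)$. □

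**Proof of Theorem 3.3.** *Sufficiency.* Let $m-1$ be the dimension of the space of polynomials of degree at most $m_0$. Partition $[0,1]^q$ into at most $n/(2m)$ cubes of side $O(n^{-1/q})$. Within each cube, split the observations into groups of size $m$ and discard the remainder. This leaves $\Omega\ge n/(2m)$ groups. We argue conditionally on the $X_i$.

In each group choose coefficients $v_i$, with $\sum|v_i|=1$, such that $\sum v_iP(X_i)=0$ for all those polynomials $P$. Put $\mathbf U=\sum v_i\mathbf Z_i$ and $V=\sum v_iY_i$. Then $V-\boldsymbol\beta^\top\mathbf U=e+\Delta$, where $e$ is symmetric given the $\mathbf Z_i$. By Taylor's theorem, $|\Delta|=O(n^{-\eta/q})=O(n^{-1/2})$.

Minimize (3) for these contrasts, with $\omega_k=1$ and $L_k=4$. Each score is bounded by 4 and has a mean of norm at most $|\Delta|$. Hence $\|\mathbf S(\boldsymbol\beta)\|=O_{\mathbb P}(\sqrt n)$, uniformly over the model.

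Let $G$ be the event that all members of a group satisfy $|\epsilon_i|\le1$ and $\|\mathbf Z_i\|\le R$. Applying **H3** to a member with $|v_i|\ge1/m$ gives, for every unit vector $\mathbf a$,
$$\mathrm E\{\mathbf 1_G(\mathbf a^\top\mathbf U)^2\}\ge2^{-m}m^{-2}\nu(\nu/R^2)^{m-1}.$$
On $G$ we have $\|\mathbf U\|\le R$ and, for large $n$, $|e+\Delta|\le2$. The last two steps of the proof of Theorem 3.1(a) now give an error that is uniformly $O_{\mathbb P}(n^{-1/2})$.

*Necessity.* Let $\eta<q/2$, fix $K>0$ and put $t=Kn^{-1/2}$. For a constant $L\ge1$ set $\pi=L^{-\kappa}/8$ and $\delta=2t/\pi$. Lemma A.2(b) applies for large $n$.

Let $0\le B\le1$ be a smooth function, equal to 1 on $[-1/2,1/2]^q$ and supported in $(-1,1)^q$. Partition $[0,1]^q$ into cubes of side $h$ with centres $y_j$, and put
$$g_{\boldsymbol\lambda}(x)=\delta\sum_j\lambda_jB\{(x-y_j)/h\}.$$
The supports have bounded overlap. Hence, for a suitable $h\asymp\delta^{1/\eta}$, all these functions lie in the unit Hölder ball.

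Take $\boldsymbol\beta=(\sigma t,0,\dots,0)^\top$, and let $\mathbf Z$ be uniform on $\{-1,1\}^p$ and independent of $X$. When $X$ is in cube $j$ and $Z_1=z$, let the error have density $\widetilde\varphi_{\sigma z\lambda_j}$. Mix over independent uniform signs $\lambda_j$, and condition on all covariates, whose distribution does not depend on $(\sigma,\boldsymbol\lambda)$.

Call $i$ isolated if $\|X_i-X_l\|_\infty>2h$ for all $l\ne i$. The signs that affect an isolated observation affect no other. Each mixture therefore factors into the distributions of the isolated responses and the joint distribution of the remaining ones.

For an isolated point in cube $j$, $g_{\boldsymbol\lambda}(X_i)$ equals $\delta\lambda_j$ plus a shift independent of $\lambda_j$. By convexity and (A.4), it contributes at most $C_\kappa t^2/(\pi L^2)$ to $H^2$.

For the remaining observations, couple $(\sigma,\boldsymbol\lambda)$ with $(-\sigma,-\boldsymbol\lambda)$. The error densities coincide, and their centres differ by at most $2t+2^{q+1}\delta$. Their Fisher information is at most $\varsigma^{-2}$. By convexity and subadditivity, these observations contribute $O(\delta^2)$ each. Their expected number is at most $n^2(4h)^q$. Averaging over the covariates gives
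$$H^2(\mathbb P^1,\mathbb P^{-1})\le8C_\kappa K^2L^{\kappa-2}+O\big(n^{1-q/(2\eta)}\big).$$
Since $\kappa<2$, we can fix $L$ so that this is at most $1/4$ for large $n$. Then $d_{\rm TV}\le1/2$, and every estimator errs by at least $Kn^{-1/2}$ with probability at least $1/4$ under some model. As $K$ is arbitrary, the proof is complete. □

**Proof of Proposition 4.1.** We first show that
$$T(h)\asymp_{\mathbb P}\min(n,n^2h^q) \tag{A.7}$$
along any deterministic sequence $h\le1$ with $n^2h^q\to\infty$. The upper bound follows from $\mathrm ET(h)\lesssim\min(n,n^2h^q)$.

For the lower bound, the small ball assumption lets us partition a set of probability one into $N\lesssim h^{-q}$ cells of diameter at most $h$. Let $J$ be $n$ minus the number of occupied cells, so that $J\le T(h)$. By convexity, $\mathrm EJ$ is smallest for equiprobable cells. Hence
$$\mathrm EJ\ge\sum_{i=0}^{n-1}\{1-(1-1/N)^i\}\gtrsim\min(n,n^2/N).$$
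Deleting an observation changes $J$ by one if it shares its cell, and by zero otherwise. At most $2J$ observations share a cell, so the Efron–Stein inequality gives $\operatorname{var}(J)\le2\mathrm EJ$. This proves (A.7).

By Corollary 3.1 and the monotonicity of $I$, it suffices to check that $\theta^2I(\theta)\asymp_{\mathbb P}1$ when $\theta$ is the claimed rate. In (a), $I(\theta)=T\{(\theta/A)^{1/(\eta+\alpha)}\}$, and in (b), $I(\theta)=T(\theta^{1/(\eta+\zeta)})$. Both cases follow from (A.7).

In (c) we may assume $\kappa>0$. Put $\gamma=\eta(2-\kappa)/\kappa$, $h=\theta^{1/\eta}$ and $\bar h=n^{-1/q}$. Since $q>2\eta$, both claimed rates give $h\le\bar h$. We have
$$I(\theta)=\sum_i\min(1,h/D_i)^\gamma=\gamma h^\gamma\int_h^\infty T(r)r^{-\gamma-1}dr .$$
If $\kappa<\kappa_0$, then $\gamma>q$. In this case $\mathrm EI(\theta)\lesssim n^2h^q$ and $I(\theta)\ge T(h)$, so $I(\theta)\asymp_{\mathbb P}n^2h^q$. If $\kappa>\kappa_0$, then $\gamma<q$. In this case $\mathrm EI(\theta)\lesssim n(h/\bar h)^\gamma$ and $I(\theta)\ge T(\bar h)(h/\bar h)^\gamma$, so $I(\theta)\asymp_{\mathbb P}n(h/\bar h)^\gamma$. The claimed rates solve $\theta^2n^2h^q=1$ and $\theta^2n(h/\bar h)^\gamma=1$, respectively. □

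**Proof of Proposition 4.2.** For $\zeta=0$ and $m\ge1$, formula (2) shows that $m\theta^2\omega_\theta(r)\ge1$ if and only if
$$\theta\ge\max\Big\{Ar^{\eta+\alpha},\ \rho,\ r^{\frac\eta{1+\kappa}}\rho^{\frac\kappa{1+\kappa}},\ m^{-1/2},\ r^{\frac{\eta(2-\bar\kappa)}{2+\bar\kappa}}m^{-\frac{\bar\kappa}{2+\bar\kappa}}\Big\}. \tag{A.8}$$
For $m\asymp n$ and $r\asymp h_n$, the right side is of order $t_n^*$.

(a) For small $c'$, a union bound and **G** show that all $D_i\ge c'h_n$ with probability tending to one. For large $C'$, a set of probability at least $1/2$ is covered by $\sqrt n$ sets of diameter at most $C'h_n$. Hence $T(C'h_n)\ge n/3$ with probability tending to one. On these events,
$$(n/3)\,\omega_\theta(C'h_n)\le I(\theta)\le n\,\omega_\theta(c'h_n)$$
for all $\theta$. The claim follows from (A.8) and Corollary 3.1.

(b) For large $C'$, the set $\mathcal S$ is covered by $n/2$ sets of diameter at most $C'h_n$. Thus $T(C'h_n)\ge n/2$ for every sample. The upper bound follows from (A.8) and Theorem 3.1(a), applied conditionally on the curves.

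For the lower bound, the entropy assumption gives $n^3$ points of $\mathcal S$ at mutual distances at least $c'h_n$, for some $c'>0$. Let $X$ be uniform on them. Apply the construction in the proof of Theorem 3.1(b) to all $n^3$ points, with independent signs and with $c'h_n$ in place of every $D_i$. These models do not depend on the sample. With probability at least $1-1/n$, no point is sampled twice. Given such a design, the testing bound in that proof holds with $n\omega_\theta(c'h_n)$ in place of $I(\theta)$. Since $(1-1/n)e^{-1}/4>1/20$ for large $n$, (A.8) gives the result. □
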